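# The Price of Exemplars: Lower Bounds for the Centroid Constraint in Clustering with Stochastic Pairwise Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Brubach, Chakrabarti, Dickerson, Srinivasan and Tsepenekas (AAAI 2021) study clustering with stochastic pairwise constraints. They also consider the *Centroid constraint*, under which every center belongs to its own cluster. For unrestricted and cardinality-constrained centers, they enforce it by a reassignment step that doubles the cost. However, this step makes the centers random, whereas their problem asks for one fixed set of centers.

We show that the factor 2 is unattainable for the problem as defined. Allow the same factor-2 violation of the pairwise constraints as they do, and let any set of centers be opened. The best approximation ratio for the radius is then exactly 3, and for the median it is at least 4. With violation $\beta$, the best median ratio is $2+\Theta(1/\beta)$ as $\beta$ grows. Under a knapsack or matroid constraint, the Centroid constraint raises the best ratio from a constant to essentially $n$ for median and $\sqrt n$ for means. Finally, we give constant-factor algorithms with fixed centers in all remaining settings.

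## 1 Introduction

In ordinary metric clustering, each point goes to its nearest center, so a center automatically lies in the cluster it represents. This can fail once side information asks for certain points to stay together. Two centers that lie in their own clusters are always separated, even if the side information says that they should rarely be.

Brubach et al. (2021), henceforth BCDST, raised this issue when they introduced stochastic pairwise constraints. We study how much the requirement costs in approximation ratio.

### 1.1 Formal Problem Definitions

We follow BCDST. The input contains a set $\mathcal C$ of $n$ points with a metric $d$, where co-located points are allowed. It also describes a family $\mathcal L\subseteq 2^{\mathcal C}$ of feasible center sets. This family is *unrestricted* ($\mathcal L=2^{\mathcal C}$), or is given by a *cardinality*, *knapsack* or *matroid* constraint.

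A solution is a set $S\in\mathcal L$ of *open* points, together with a distribution over assignments $\phi:\mathcal C\to S$. The assignment is random, but $S$ is fixed. There are two further requirements.

- **Stochastic Pairwise Constraints (SPC).** We are given sets $P_q\subseteq\binom{\mathcal C}{2}$ and numbers $\psi_q\in[0,1]$. A solution has *violation* $\beta$ if, for every $q$,
$$\sum_{\{j,j'\}\in P_q}\Pr[\phi(j)\ne\phi(j')]\le\beta\psi_q|P_q|.$$
 The case in which all $\psi_q=0$ is called *must-link* (ML).
- **Centroid Constraint (CC).** Every $i\in S$ has $\phi(i)=i$ with probability 1. All solutions below must satisfy this.

The cost is $(\sum_j\mathbb E[d(j,\phi(j))^p])^{1/p}$, with $p=1$ for *median* and $p=2$ for *means*. For *center*, written $p=\infty$, it is the largest assignment distance that has positive probability. Let $\tau^*$ be the least cost at violation 1.

An *$(\alpha,\beta)$-approximation* efficiently finds $S$ and a sampler for $\phi$, with cost at most $\alpha\tau^*$ and violation $\beta$. A problem is *$(\alpha,\beta)$-hard* if, given an instance and a number $\tau$, it is NP-hard to distinguish the following cases:

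- $\tau^*\le\tau$;
- every solution of violation $\beta$ costs more than $\alpha\tau$.

### 1.2 Motivation

Without CC, BCDST obtain constant ratios at violation 2 in all four location settings. In the unrestricted setting the ratio is 1 (their Theorem 10). With CC, they give a $(3,2)$-approximation for $k$-center (their Theorem 11). They also give a reassignment step that doubles the ratio for any objective, in the unrestricted and cardinality settings (their Theorem 12). This leaves two questions.

**Is the factor 2 achievable with fixed centers?** The reassignment step samples $\phi$ and then moves each center into its sampled cluster. The resulting $S$ depends on the sample, so the step solves a variant with random centers. The distinction matters when exemplars are chosen once and assignments are drawn repeatedly. If the guarantee held for the problem as defined, all three unrestricted problems would have $(2,2)$-approximations.

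**Can knapsack and matroid constraints be handled?** Moving a center may make $S$ infeasible in these settings, and BCDST leave them out of their Theorem 12.

### 1.3 Our Contribution

In Section 2 we answer the first question negatively. Throughout, $\varepsilon>0$ is an arbitrary constant.

**Theorem 1.** *There is an absolute constant $\gamma>0$ such that unrestricted-center-SPC-CC is $(3-\varepsilon,\,2+\gamma)$-hard.*

The $k$-center algorithm of BCDST uses fixed centers and applies with $k=n$. Hence 3 is the exact threshold at violation 2.

**Theorem 2.** *For every constant $\beta>1$ and $p\in\{1,2,\infty\}$, the unrestricted problem with SPC and CC is*
$$\Big(2\big(\tfrac{\beta}{\beta-1}\big)^{1/p}-\varepsilon,\ \beta\Big)\text{-hard}.$$

At $\beta=2$ this gives $4-\varepsilon$ for median and $2\sqrt2-\varepsilon$ for means. Both theorems also hold in the cardinality setting, by taking $k=n$.

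In Section 3 we answer the second question negatively for median and means.

**Theorem 3.** *Let $p\in\{1,2\}$.*

1. *With a partition matroid, ML and CC, the problem is $(n^{1/p-\varepsilon},\beta)$-hard for every $\beta$. This holds even if $S$ may be random.*
2. *With a knapsack, SPC and CC, the problem is $(n^{1/p-\varepsilon},\beta)$-hard for every constant $\beta$. Under reductions running in time $s^{O(\log\log s)}$ on inputs of size $s$, this extends to some $\beta=\Omega_\varepsilon(\log n/\log\log n)$.*

In Section 4 we complement these bounds with algorithms that use fixed centers.

**Theorem 4.** *For $p\in\{1,2\}$ let $a_p=2(6/5)^{1/p}+2\cdot6^{1/p}$, so that $a_1=14.4$ and $a_2<7.1$. At violation 2, the following ratios are achievable:*

1. *$a_p$ in the unrestricted setting;*
2. *$a_p+2\rho$ in the cardinality setting, given a $\rho$-approximation for the problem without SPC and CC;*
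3. *$O(n^{1/p})$ in the knapsack and matroid settings, and 6 for the center objective in those settings.*

**Theorem 5.** *For every $\beta>4$, unrestricted-median-SPC-CC has a $(2+\frac4{\beta-4},\beta)$-approximation. Unrestricted-center-SPC-CC has a $(2,8)$-approximation.*

Thus the exponent in Theorem 3 is optimal. For unrestricted center, the threshold falls from 3 at violation 2 to exactly 2 at every constant violation of at least 8. For unrestricted median and $\beta>4$, it lies between
$$2+\frac2{\beta-1}\qquad\text{and}\qquad2+\frac4{\beta-4}.$$
So for the median, the factor 2 is the correct limit, but no constant violation attains it. We do not determine the exact median and means constants at violation 2.

### 1.4 Further Related Work

BCDST prove that their unrestricted problems are NP-hard to solve exactly, and they inherit approximation lower bounds from ordinary clustering. We know of no earlier approximation lower bound caused by CC itself.

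Swamy (2016) observed that median clustering under two arbitrary matroids is inapproximable. Theorem 3(1) uses the same obstruction, with ML and CC supplying the second matroid. Theorem 3(2) uses sets of mutually inconsistent labels, a device from hardness proofs for min-max selection (Kasperski, Kurpisz and Zieliński 2015). Bérczi, Király and Szabo (2024) study the related problem of choosing and separating representatives under a single cut objective.

Our rounding uses the exponential clocks of Buchbinder, Naor and Schwartz (2013). Transforming coordinates before rounding appears in Buchbinder, Schwartz and Weizman (2017). We also use filtering (Charikar et al. 2002), random thresholds (Călinescu, Karloff and Rabani 2000), and pivots chosen by averaging (van Zuylen and Williamson 2009).

### 1.5 Known Results Used as Subroutines

**Fact A** (Guruswami and Lee 2018). *For all integers $Q,M\ge2$ and all $\eta>0$, it is NP-hard to distinguish the following cases for a $QM$-uniform hypergraph $H=(V,E)$.*

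- *Yes: there is an $M$-coloring of $V$ in which every hyperedge contains every color at least $Q-1$ times.*
- *No: every set of at least $\eta|V|$ vertices contains a hyperedge.*

**Fact B** (Dahlhaus et al. 1994, with the PCP theorem of Arora et al. 1998). *There is $\gamma_0>0$ such that, for an unweighted graph $G$ with three terminals and an integer $B\ge1$, it is NP-hard to distinguish the following cases.*

- *Yes: some partition into three parts, each containing one terminal, cuts at most $B$ edges.*
- *No: every partition with the terminals in distinct parts cuts more than $(1+\gamma_0)B$ edges.*

**Fact C** (Label Cover; Arora et al. 1998, Raz 1998). *For $R\ge2$, a 3SAT formula of size $s$ can be converted in time $s^{O(\log R)}$ into a bipartite graph $(U,V,E)$ with maps $\pi_{uv}:\Sigma\to\Sigma'$. Degrees and alphabet sizes are $R^{O(1)}$. A labeling $a$ satisfies $uv$ if $\pi_{uv}(a_u)=a_v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, none satisfies more than a $1/R$ fraction.*

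**Fact D** (KT-Round; Kleinberg and Tardos 2002). *Given distributions $x_j$ on a finite set, one can sample labels $f_j\sim x_j$ in expected polynomial time so that $\Pr[f_j\ne f_{j'}]\le\|x_j-x_{j'}\|_1$ for all $j,j'$.*

## 2 A General Framework for Lower Bounds under the Centroid Constraint

A lottery over center sets can open many points, each only rarely. A fixed set cannot imitate this, since any two open points are always separated. We convert this difference into hardness by spreading the outcomes of a lottery over many copies of one space.

Let $X$ be a finite metric space and let $M\ge2$ be an integer. A *test* is a triple $(T,b,A)$ with $\emptyset\ne T\subseteq\binom X2$, an integer $b\ge1$, and $\emptyset\ne A\subseteq[M]$. Its *type* is $(b,A)$ and its *rate* is $|A|/M$.

A family of *modes* consists of $M$ deterministic solutions on $X$, each satisfying CC. The modes *obey* the test if mode $c$ separates at most $b$ pairs of $T$ when $c\in A$, and none when $c\notin A$.

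**Lemma 6.** *Fix $M$, $1\le\beta<\beta_0$ and $\eta>0$. Let $H=(V,E)$ come from Fact A with suitable constant parameters. Suppose we are given $X$ and a list of tests using at most two values of $b$. In polynomial time we can build an unrestricted instance on copies $(X_v)_{v\in V}$ of $X$, at mutual distance $\operatorname{diam}(X)$, with the following properties.*

1. *Suppose $H$ is a Yes instance and some family of modes obeys all tests. Then a deterministic solution of violation 1 uses one mode in each copy. For $p<\infty$, we may require the $p$-th power of its cost to be at most $|V|$ times the average $p$-th power cost of the modes.*
2. *Suppose $H$ is a No instance. In any solution of violation $\beta$, at least $(1-\eta)|V|$ copies are good. Here a copy is good if, for each test $(T,b,A)$, the expected number of separated pairs in its copy of $T$ is less than $\beta_0b|A|/M$.*

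*Proof.* Choose $Q$ with $\beta(Q+M)<\beta_0Q$, and use Fact A with soundness parameter $\eta/2^{M+1}$.

Consider a hyperedge $e$, a type $(b,A)$, and any choice of one test of that type for each $v\in e$. Let $P$ be the union of the chosen sets of pairs, each placed in its copy $X_v$. Impose the constraint $P$ with
$$\psi=\min\{1,\ b|A|(Q+M)/|P|\}.$$
Since $|e|=QM$ is constant, there are polynomially many constraints. The construction does not need to know the modes.

For (1), take the promised coloring, and use mode $c$ in every copy of color $c$. The number of vertices of a hyperedge whose color lies in $A$ is at most
$$QM-(M-|A|)(Q-1)=M+|A|(Q-1)\le|A|(Q+M).$$
Hence all constraints hold. They also hold after any cyclic shift of the colors, and averaging over the $M$ shifts gives the cost bound.

For (2), suppose more than $\eta|V|$ copies are not good. There are at most $2^{M+1}$ types, so at least $\eta|V|/2^{M+1}$ copies fail tests of one common type $(b,A)$. These copies contain a hyperedge. The constraint formed from their failed tests has at least
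$$QM\cdot\beta_0b|A|/M>\beta b|A|(Q+M)\ge\beta\psi|P|$$
separated pairs in expectation, a contradiction. ∎

In particular, suppose a single pair is tested with $b=1$ and rate at most $1/\beta_0$. In a good copy this pair is separated with probability less than 1. By CC, **its two points cannot both be open**.

### 2.1 A Lower Bound for Every Constant Violation

*Proof of Theorem 2.* Choose a rational $0<\theta<1/\beta$ and put $\beta_0=1/\theta$. Take a large integer $R\ge2/\theta$ with $\theta R$ integral, and let $N=R^2$.

**The space.** There are $R$ groups. Each has $N$ *leaves* and $R$ *hubs*, with the hubs indexed by $[R]$. Any two hubs are at distance 1, as are a hub and a leaf of the same group. All other distances between distinct points are 2.

**The modes.** Modes are indexed by $(r,s)\in[R]^2$. Mode $(r,s)$ opens the hub of index $r$ in every group, and sends all other hubs to the open hub of the first group. If $s\le\theta R$, it also opens every leaf. Otherwise, it sends each leaf to the open hub of its group.

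Every mode has radius 1. For $p<\infty$, the average $p$-th power cost is at most $(1-\theta)RN+R^2$.

**The tests.** Each test consists of one pair and has $b=1$.

- For two hubs of indices $r,r'$, take $A=\{r,r'\}\times[R]$.
- For two leaves of one group, take $A=[R]\times[\theta R]$.

The modes obey these tests, and all rates are at most $\theta$.

**The gap.** Apply Lemma 6. A good copy has at most one open hub, and at most one open leaf per group. So at least $(R-1)(N-1)$ of its leaves are at distance 2 from $S$. This proves the case $p=\infty$.

For $p<\infty$, the $p$-th power of the gap is at least
$$\frac{(1-\eta)\,2^p(R-1)(N-1)}{(1-\theta)RN+R^2}.$$
This approaches $2^p\beta/(\beta-1)$ when $R$ is large, $\eta$ is small and $\theta$ is close to $1/\beta$. ∎

### 2.2 The Tight Bound for the Center Objective

Consider a grid with more rows than columns, and a lottery that sometimes clusters by rows and otherwise keeps each column together. A fixed solution must open two points in one column or leave some row without a center. By itself, this forces only violation 2. We get beyond 2 by placing a hard cut problem in every row. We also add points that prevent a fixed solution from using the lottery's own centers.

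*Proof of Theorem 1.* We obtain $(G,B)$ from Fact B and $H$ from Fact A using the same 3SAT formula. By subdividing edges, we may assume that $G$ is simple and has no adjacent terminals.

**The row graph.** Start with $K$ terminals. For each triple of them, attach a copy of $G$ having that triple as its terminals. Call the resulting graph $\Gamma$, and let $B'=\binom K3B$. For a terminal $x$ put $\Lambda(x)=\{x\}$. For any other vertex, let $\Lambda(x)$ be the triple of its copy.

In the Yes case, there is a labeling $\sigma(x)\in\Lambda(x)$ that cuts at most $B'$ edges.

In the No case, consider a partition of $V(\Gamma)$ with at most three terminals per part. At most $K$ pairs of terminals share a part. Thus at most a $6/(K-1)$ fraction of the triples are not fully separated, and the partition cuts more than
$$\Big(1-\frac6{K-1}\Big)(1+\gamma_0)B'\ \ge\ (1+2\gamma)B'\tag{1}$$
edges. Here $K$ is a sufficiently large constant, and $\gamma\in(0,1/4]$ is a sufficiently small rational constant.

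Put $\beta_0=2+2\gamma$ and $\theta=1/\beta_0$, so that $\beta_0(1-\theta)=1+2\gamma$. Fix an integer $R\ge10$ with $\theta R$ integral.

**The space.** We define a graph with $R$ *regions*. Each region contains:

- *grid points* $(a,x)$, for rows $a\in[\,|V(\Gamma)|+1\,]$ and columns $x\in V(\Gamma)$;
- for each row, $R$ *hubs*, indexed by $[R]$ and adjacent to the grid points of that row;
- for each terminal $u$, $R$ *hubs*, indexed by $[R]$ and adjacent to the region's grid points $(a,x)$ with $u\in\Lambda(x)$.

There are also pairwise adjacent points $z_1,\dots,z_R$, where $z_r$ is adjacent to every hub outside region $r$. The metric on $X$ is the shortest-path distance truncated at 3.

**The modes.** In the Yes case, mode $(r,s)\in[R]^2$ opens $z_r$, all hubs of index $r$, and all hubs of region $r$. It sends all other non-grid points to $z_r$. It sends a grid point $(a,x)$ to a hub of index $r$ in its own region: the hub of row $a$ if $s\le\theta R$, and the hub of terminal $\sigma(x)$ otherwise. Every mode has radius 1.

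**The tests.**

1. Test each pair of non-grid points with $b=1$ and $A=I\times[R]$. Here $I\subseteq[R]$ is a four-element set containing the indices and region numbers of any hubs in the pair. The rate is $4/R\le1/\beta_0$.
2. Test each pair of grid points in the same column of a region with $b=1$ and $A=[R]\times[\theta R]$. The rate is $1/\beta_0$.
3. For each row $a$ of each region, test the set $\{\{(a,x),(a,y)\}:xy\in E(\Gamma)\}$ with $b=B'$ and $A=\{(r,s):s>\theta R\}$. The rate is $1-\theta$.

Apply Lemma 6 with $\beta=2+\gamma$ and $\eta=1/2$.

**The Yes case.** The modes obey the first tests because both points go to $z_r$ whenever $r\notin I$. They obey the second because columns stay together when $s>\theta R$. They obey the third because a row either stays together or is cut according to $\sigma$. Hence $\tau^*\le1$.

**The No case.** Suppose a solution has violation $2+\gamma$ and radius at most 2. Fix a good copy. By the first tests, at most one of its non-grid points is open. Choose a region $\ell$ as follows. If that point is $z_r$, take $\ell=r$. If it is a hub, take a region not containing it. If there is no such point, take any region.

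The points within distance 2 of a grid point in region $\ell$ are of three kinds: hubs of region $\ell$, points $z_r$ with $r\ne\ell$, and grid points of region $\ell$ that share a hub with it. No point of the first two kinds is open.

By the second tests, each column of region $\ell$ has at most one open point. Therefore some row $a$ has none. For a terminal $u$, the point $(a,u)$ must then go to some $(a',x)$ with $a'\ne a$. Their common hub is a terminal hub, so $u\in\Lambda(x)$.

Since $|\Lambda(x)|\le3$, every assignment partitions row $a$ with at most three terminals per part. By (1), it separates more than $(1+2\gamma)B'=\beta_0(1-\theta)B'$ pairs of that row's test. This contradicts the goodness of the copy. Hence the radius is 3. ∎

**Remark.** An algorithm returns only a sampler for $\phi$, but our gaps still exclude such algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In Theorems 2 and 3, the No case bounds the distances $d(j,S)$, which can be read off from $S$. In the No case of Theorem 1, a solution of constant violation $\beta<2+\gamma$ has radius 3 with probability at least $1-\beta/(2+\gamma)$, so sampling detects it. Otherwise, conditioning on radius at most 2 would give a solution of violation $2+\gamma$.

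## 3 Addressing Knapsack and Matroid Constraints

*Proof of Theorem 3.* Both reductions place $m\ge2$ *candidates* at no more than $m$ *sites*. Each site also receives $N=m^C$ *clients*, which cannot be opened and belong to no pairwise constraint. Distances are 0 within a site and 1 between sites.

If every client goes to a center at its own site, the $p$-th power of the cost is at most $m$. If some site has no center, then $\sum_jd(j,S)^p\ge N$. Since $n\le m^{C+2}$, the gap $(N/m)^{1/p}$ exceeds $n^{1/p-\varepsilon}$ for a large constant $C$. It remains to make it hard to put a center at every site.

**Matroid.** Take an instance of 3-dimensional matching with triples in $X\times Y\times Z$ and $|X|=|Y|=|Z|$. We may assume every element occurs in a triple. The sites are the elements of $X$, and each triple $(x,y,z)$ is a candidate at site $x$. The partition matroid allows no clients, and allows at most one triple for each $y$. Must-link constraints join all triples with the same $z$.

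If a perfect matching exists, open its triples. Every must-link class contains exactly one open point, to which we assign the class. Every site has a center.

Conversely, CC allows at most one open point in each must-link class. So the open triples have distinct $y$-coordinates and distinct $z$-coordinates. If they meet every site, they form a perfect matching. This argument applies to every outcome when $S$ is random. The value of $\beta$ is irrelevant because all $\psi_q=0$.

**Knapsack.** Apply Fact C with an integer $R>\beta$. Each $u\in U$ is a site with candidates $(u,a)$ for $a\in\Sigma$. One more site has a single candidate $z$. Candidates have weight 0, clients have weight 1, and the budget is 0.

Consider any $v\in V$ and any $R$ candidates $(u_1,a_1),\dots,(u_R,a_R)$ such that all $u_i$ are adjacent to $v$ and the values $\pi_{u_iv}(a_i)$ are distinct. Impose
$$P=\{\{z,(u_i,a_i)\}:i\in[R]\},\qquad\psi=1/R.$$

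If a labeling satisfies all edges, open $z$ and all $(u,a_u)$, and send the other candidates to $z$. Open candidates in a constraint for $v$ project to $a_v$. Hence each constraint has at most one separated pair, as required.

Conversely, suppose a solution of violation $\beta$ has a center at every site. Then $z$ is open, and we can choose an open $(u,a_u)$ for each $u$. By CC, each of these is always separated from $z$. Since $\beta<R$, every $v$ sees at most $R-1$ distinct values $\pi_{uv}(a_u)$. Giving $v$ its most frequent value satisfies at least a $1/(R-1)$ fraction of the edges. So the formula is satisfiable.

There are at most $|V|R^{O(R)}$ constraints, so the reduction is polynomial for constant $R$. For $R=\lceil\log s\rceil$, its running time and $n$ are at most $s^{O_\varepsilon(\log\log s)}$. In this case $R=\Omega_\varepsilon(\log n/\log\log n)$. ∎

## 4 Algorithms with Fixed Centers

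We solve the assignment LP of BCDST with all points available, and choose the centers afterwards. The LP gives each point $j$ a distribution $x_j=(x_{f,j})_{f\in\mathcal C}$. With $t(j,j')=\frac12\|x_j-x_{j'}\|_1$, it requires
$$\sum_{\{j,j'\}\in P_q}t(j,j')\le\psi_q|P_q|\qquad\text{for all }q.$$
For $p<\infty$, we minimize $\sum_jc_j^p$, where $c_j^p=\sum_fx_{f,j}d(f,j)^p$. For the center objective, we find the least $\tau$ for which every $x_j$ can be supported within distance $\tau$ of $j$.

Two random variables differ with probability at least their total variation distance. The marginals of an optimal solution are therefore feasible, giving $\|c\|_p\le\tau^*$ and $\tau\le\tau^*$, respectively. To obtain violation $\beta$, it suffices to separate each pair with probability at most $\beta\,t(j,j')$.

Once $S$ is chosen, $\kappa(f)$ denotes a fixed nearest point of $S$ to $f$.

### 4.1 Keeping the Violation at 2

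We need a rounding that sends each center to itself with certainty and retains the separation guarantee of KT-Round.

**Lemma 7.** *For a finite set $S$, there is a random map $g$ from distributions on $S$ to elements of $S$ such that:*

1. *$\Pr[g(y)\ne g(y')]\le\|y-y'\|_1$;*
2. *$\Pr[g(y)=i]\le\frac65y_i$;*
3. *$g(y)=i$ whenever $y_i\ge\frac56$.*

*Proof.* For $\frac12<s<\frac56$, write $u=1-s$ and $m=(6u-1)/4$, so that $0<m<u<\frac12$. Define
$$w(s)=\begin{cases}s,&s\le\frac12,\\ u/m-u,&\frac12<s<\frac56,\\ \infty,&s\ge\frac56.\end{cases}$$
This function is continuous at $\frac12$. In the middle range, $w'(s)=1+1/(4m^2)$.

Draw independent unit-rate exponential variables $Z_i$, and let $g(y)$ minimize $Z_i/w(y_i)$. The comparisons can be made in expected polynomial time by generating digits as needed. Property (3) is immediate, as is property (2) when some coordinate is at least $\frac56$.

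Otherwise, $\Pr[g(y)=i]=w(y_i)/W$, where $W=\sum_iw(y_i)$. If no coordinate exceeds $\frac12$, this probability is $y_i$. If $y_c=s\in(\frac12,\frac56)$, then $W=u/m\ge1$. Each $i\ne c$ then has probability at most $y_i$, while $c$ has probability $1-m=(6s-1)/4\le6s/5$. This proves (2).

For (1), the quantity $\Pr[g(y)\ne g(y')]$ satisfies the triangle inequality. It is also continuous, including at $y_c=\frac56$, where $m\to0$. We can travel from $y$ to $y'$ along segments that each transfer mass between two coordinates $a,b$, with total transferred mass $\frac12\|y-y'\|_1$. It suffices to bound the rate of separation by 2 on each segment, apart from finitely many breakpoints.

Increasing only the weight of $i$ can change the winner only to $i$. The probability of such a change is therefore the increase in $w(y_i)/W$. Its rate is
$$h_i=\frac{w'(y_i)\,(W-w(y_i))}{W^2},$$
and the same rate applies to a decrease. Thus the rate of separation is at most $h_a+h_b$. There are three cases.

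- While some coordinate is at least $\frac56$, the winner is constant.
- If all coordinates are at most $\frac12$, every $h_i\le1$.
- If $y_c\in(\frac12,\frac56)$, then $h_i\le m/u\le1$ for $i\ne c$, and $h_c=(m^2+\frac14)/u$. Moreover,
$$h_c+h_i\le\frac{6(m+\frac12)^2}{4m+1}=2-\frac{(1-2m)(1+6m)}{2(4m+1)}\le2.$$

This proves (1). ∎

*Proof of Theorem 4.* Let $r_j$ be the least radius around $j$ that contains at least $\frac56$ of the mass of $x_j$. More than $\frac16$ of the mass is at distance at least $r_j$, so $r_j\le6^{1/p}c_j$. For the center objective, $r_j\le\tau$.

Call $S$ *spread* if $d(i,i')>2\max\{r_i,r_{i'}\}$ for all distinct $i,i'\in S$. Given a spread set, let $y_j$ be the distribution of $\kappa(f)$ for $f\sim x_j$, and put $\phi(j)=g(y_j)$.

Since $\|y_j-y_{j'}\|_1\le2t(j,j')$, the violation is 2. For $i\in S$, every point within distance $r_i$ of $i$ has $i$ as its unique nearest center. Hence $y_i$ gives mass at least $\frac56$ to $i$, and CC holds.

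The triangle inequality gives $d(j,\kappa(f))\le d(j,S)+2d(j,f)$. By Lemma 7(2), for $p<\infty$,
$$\mathbb E\big[(d(j,\phi(j))-d(j,S))^p\big]\le\tfrac65(2c_j)^p.$$
By Minkowski's inequality, the cost is at most
$$\|d(\cdot,S)\|_p+2(6/5)^{1/p}\tau^*.\tag{2}$$
It remains to choose $S$.

**Unrestricted.** Scan the points in nondecreasing order of $r_j$, adding $j$ to an initially empty set $S_0$ whenever $d(j,S_0)>2r_j$. Then $S_0$ is spread and $d(j,S_0)\le2\cdot6^{1/p}c_j$. By (2), the ratio is $a_p$.

**Cardinality.** Let $S_1$ be a $\rho$-approximate solution without SPC and CC. Replace each of its points by a nearest point of $S_0$. The resulting set $S$ is spread and has $|S|\le|S_1|$. It satisfies $d(j,S)\le2d(j,S_1)+d(j,S_0)$, so (2) gives the ratio $a_p+2\rho$.

**Knapsack and matroid.** Let $S_1\in\mathcal L$ be a 3-approximation for the ordinary center objective (Hochbaum and Shmoys 1986; Chen et al. 2016). Every point is within $\tau^*$ of the optimal center set, so $d(j,S_1)\le3\tau^*$. Let $S$ be a maximal subset of $S_1$ with pairwise distances greater than $2\max_jr_j$. It is feasible and spread.

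For $p<\infty$, we have $d(j,S)\le(3+2\cdot6^{1/p})\tau^*$, and (2) gives $O(n^{1/p})$. For the center objective, every point is within $5\tau^*$ of $S$. By Lemma 7(2), $\phi(j)=\kappa(f)$ for some $f$ within $\tau$ of $j$. The radius is therefore at most $6\tau^*$. ∎

### 4.2 Improved Ratios with Larger Violation

Suppose distinct points of $S$ have $t(i,i')>\delta$. We can make any random assignment into $S$ satisfy CC by a *capture step*. Independently draw $\xi$ uniformly from $(0,\delta/2)$, and reassign $j$ to $i\in S$ whenever $t(i,j)<\xi$. At most one center captures each point, and each center captures itself.

This adds at most $2t(j,j')/\delta$ to the separation probability of $j,j'$. Indeed, assume $t(j,S)\le t(j',S)$. Unless $\xi$ lies between $t(j,S)$ and $t(j,S)+t(j,j')$, either neither point is captured, or both are captured by the same center.

For the median, we must choose $S$ so that capturing does not worsen the cost bound. Define
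$$D(i,j)=\sum_fx_{f,j}\,d(i,f),\qquad\mu=\frac{1+\delta}{1-\delta}.$$
Note that $D(j,j)=c_j$.

**Algorithm 1: Approximating unrestricted-median-SPC-CC**

1. Set $U\gets\mathcal C$ and $S\gets\emptyset$.
2. While $U\ne\emptyset$:
   - Choose $i\in U$ with $\sum_{j\in U:\,t(i,j)\le\delta}(D(i,j)-\mu c_j)\le0$, and add it to $S$.
   - For each $j\in U$ with $t(i,j)\le\delta$ or $D(i,j)\le\mu c_j$, set $\pi(j)\gets i$ and remove $j$ from $U$.
3. Draw $(f_j)$ from $(x_j)$ by KT-Round, and assign $j$ to $\kappa(f_j)$.
4. Apply the capture step.

*Proof of Theorem 5.* **Median.** Run Algorithm 1 with $\delta=2/(\beta-2)<1$. We use three inequalities:
$$d(i,j)\le c_j+D(i,j),\tag{3}$$
$$(1-t(i,j))\,d(i,j)\le c_i+c_j,\tag{4}$$
$$D(i,j)-D(i',j)\le D(i,j')-D(i',j')+2t(j,j')\,d(i,i').\tag{5}$$
To get (3) and (4), sum $d(i,j)\le d(i,f)+d(f,j)$ with weights $x_{f,j}$ and $\min\{x_{f,i},x_{f,j}\}$, respectively. Inequality (5) holds because $|d(i,f)-d(i',f)|\le d(i,i')$.

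First we show that the choice in step 2 is possible. If $t(i,j)\le\delta$, then (5) with $i'=j$ and $j'=i$, followed by (4), gives
$$D(i,j)+D(j,i)\le c_i+c_j+2\delta\,d(i,j)\le\mu(c_i+c_j).$$
Thus the sums in step 2 have nonpositive total over $i\in U$, and one of them is nonpositive. Adding over the rounds gives
$$\sum_jD(\pi(j),j)\le\mu\sum_jc_j.\tag{6}$$
Distinct centers have $t(i,i')>\delta$. Hence CC holds, and the violation is $2+2/\delta=\beta$.

Next, we claim that $D(i,j)\le D(\pi(j),j)$ whenever $i\in S$ and $t(i,j)<\delta/2$. If $j$ was in $U$ when $i$ was chosen, then $\pi(j)=i$. Otherwise, $i'=\pi(j)$ was chosen earlier. Since $i$ survived that round, $D(i',i)>\mu c_i$. Now (5) and (3) give
$$D(i,j)-D(i',j)\le c_i-D(i',i)+\delta\,d(i,i')\le(1+\delta)c_i-(1-\delta)D(i',i)<0.$$
This proves the claim.

Fix $\xi$. By the claim and (3), a captured point $j$ pays at most $c_j+D(\pi(j),j)$. A point that is not captured pays at most $d(j,f_j)+d(f_j,\pi(j))$, whose expectation is the same quantity. By (6), the total cost is at most
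$$(1+\mu)\tau^*=\frac{2\tau^*}{1-\delta}=\Big(2+\frac4{\beta-4}\Big)\tau^*.$$

**Center.** Let $S$ be a maximal set with pairwise $t$-distances greater than $\frac12$. Let $Y$ be the set of points within distance $\tau$ of $S$. Every $i\in S$ has $x_i(Y)=1$, so maximality gives $x_j(Y)\ge\frac12$ for all $j$.

Condition each $x_j$ on $Y$. If $x_j(Y)\ge x_{j'}(Y)$, the coordinatewise minimum of the two conditioned distributions has mass at least
$$\frac{x_j(Y)-t(j,j')}{x_j(Y)}\ge1-2t(j,j').$$
Their total variation distance is therefore at most $2t(j,j')$.

Apply KT-Round to the conditioned distributions, assign $j$ to $\kappa(f_j)$, and apply the capture step with $\delta=\frac12$. The violation is at most $4+4=8$. A point that is not captured travels at most $d(j,f_j)+d(f_j,S)\le2\tau$. If $i$ captures $j$, the supports of $x_i$ and $x_j$ intersect, so again $d(i,j)\le2\tau$. ∎

## References

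- Arora, S.; Lund, C.; Motwani, R.; Sudan, M.; and Szegedy, M. 1998. Proof verification and the hardness of approximation problems. *J. ACM*.
- Bérczi, K.; Király, T.; and Szabo, D. P. 2024. Multiway cuts with a choice of representatives. *MFCS*. arXiv:2407.03877.
- Brubach, B.; Chakrabarti, D.; Dickerson, J. P.; Srinivasan, A.; and Tsepenekas, L. 2021. Fairness, semi-supervised learning, and more: A general framework for clustering with stochastic pairwise constraints. *AAAI*. arXiv:2103.02013.
- Buchbinder, N.; Naor, J.; and Schwartz, R. 2013. Simplex partitioning via exponential clocks and the multiway cut problem. *STOC*.
- Buchbinder, N.; Schwartz, R.; and Weizman, B. 2017. Simplex transformations and the multiway cut problem. *SODA*.
- Călinescu, G.; Karloff, H.; and Rabani, Y. 2000. An improved approximation algorithm for multiway cut. *JCSS*.
- Charikar, M.; Guha, S.; Tardos, É.; and Shmoys, D. B. 2002. A constant-factor approximation algorithm for the $k$-median problem. *JCSS*.
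- Chen, D. Z.; Li, J.; Liang, H.; and Wang, H. 2016. Matroid and knapsack center problems. *Algorithmica*.
- Dahlhaus, E.; Johnson, D. S.; Papadimitriou, C. H.; Seymour, P. D.; and Yannakakis, M. 1994. The complexity of multiterminal cuts. *SIAM J. Comput.*
- Guruswami, V.; and Lee, E. 2018. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica*. ECCC TR14-043.
- Hochbaum, D. S.; and Shmoys, D. B. 1986. A unified approach to approximation algorithms for bottleneck problems. *J. ACM*.
- Kasperski, A.; Kurpisz, A.; and Zieliński, P. 2015. Approximability of the robust representatives selection problem. *Oper. Res. Lett.*
- Kleinberg, J.; and Tardos, É. 2002. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *J. ACM*.
- Raz, R. 1998. A parallel repetition theorem. *SIAM J. Comput.*
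- Swamy, C. 2016. Improved approximation algorithms for matroid and knapsack median problems and applications. *ACM Trans. Algorithms*. arXiv:1310.7834.
- van Zuylen, A.; and Williamson, D. P. 2009. Deterministic pivoting algorithms for constrained ranking and clustering problems. *Math. Oper. Res.*
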